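# Convergence and Attainable Accuracy of the Interaction Balance Algorithm without Linear Independence of Constraints

Claude

*Autonomous unpublished manuscript*

The interaction balance algorithm with feedback is studied in Hilbert spaces. We assume that the lower level problems have quadratic growth, that the model is Lipschitz continuous, and that the algorithm leaves a ball of prices invariant. Suppose the measured and the model imbalance differ by a map with Lipschitz constant $\ell$, of any size. For a step chosen from the model alone, the imbalance at the $k$-th iteration is then $O(\ell^2+1/k)$. In infinite dimension no choice of prices can improve the order $\ell^2$ in general. Exact convergence is proved under a relative error condition which covers the Kantorovich-type condition of Ruszczyński. For convex problems with an affine model, a Slater point and a sufficiently small model error, a supplementary procedure converges linearly to exact balance with a loss of optimality $O(\ell^2)$.

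## 1. Introduction

In the Interaction Balance Method with Feedback (IBMF) [7], [9], local units compute controls from approximate models. A coordinator changes prices until the planned interactions agree with the measured ones.

Ruszczyński [13, Theorem 2] proved linear convergence of a constant-gain algorithm for this task. His theorem requires finitely many smooth constraints whose active gradients are uniformly linearly independent of the model equations. It also requires the Lipschitz constant of the model error to lie below a threshold, which tends to zero as this independence deteriorates. Above the threshold it gives no information. Later results on optimization with feedback likewise rely on strong monotonicity, which is either verified [4] or produced by regularization of the multipliers [6].

We analyse the algorithm of [13] unchanged, without independence assumptions and without a threshold. Under the assumptions B1–B3 of sec. 4 (quadratic growth, a Lipschitz model, an invariant ball), the main result, Theorem 2, shows that the algorithm reduces the imbalance to the order of the *square* of the Lipschitz constant of the error. The asymptotic constant for the best iterate is sharp. The coordination equation need not have a solution, so the proof compares variances along the trajectory instead of using a contraction. The same comparison yields Theorem 3 on exact convergence, which contains the existence and rate assertions of [13].

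The results closest to Theorem 2 concern anchored (Halpern) iterations for slightly expansive maps [2], [5]. Together with inequality (13) below they would give the order $\ell^2$ for an anchored modification of the algorithm. They do not apply to the algorithm itself: a rotation shows that a Lipschitz constant near one does not make the residual of a plain iteration small.

In sec. 6 we show how to remove the remaining imbalance for affine models, and how to reach the level $\ell^2$ with a doubly logarithmic number of measurements. Lower bounds are given in sec. 7.

## 2. Description of the system

We keep the notation of [13]. Controls $c$ and interactions $u$ belong to real Hilbert spaces $C$ and $U$, and $x=(c,u)\in X=C\times U$. The real system is described by $u=Mf_*(c,u)$ and the model by $u=Mf(c,u)$. For each admissible $c$ these equations have unique solutions $u_*(c)$ and $u_m(c)$. The performance index $Q$ and the feasible set $CU$ split over the subsystems. Put

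$$G(x)=u-Mf(c,u),\qquad D(x)=u-u_m(c),\qquad D_*(x)=u-u_*(c).$$

For prices $p\in U$ the lower level finds a minimum point $\bar x(p)$ of

$$L(x,p)=Q(x)+\langle p,G(x)\rangle,\qquad x\in CU. \tag{1}$$

The coordination equation is

$$D_*(\bar x(p))=0. \tag{2}$$

A point $x\in CU$ with $D_*(x)=0$ is feasible for the real system.

## 3. The coordination algorithm

Let $p^o$ coordinate the model, so that $G(x^o)=0$ for $x^o=\bar x(p^o)$. Let $G_0=G_x(x^o)$ and $D_0=D_x(x^o)$, and let $A$ be a bounded self-adjoint operator. The algorithm of [13] is

$$p^{k+1}=V_*(p^k)=p^k+\varepsilon E_0D_*(\bar x(p^k)),\qquad E_0=(D_0AG_0^*)^{-1},\quad \varepsilon>0. \tag{3}$$

As in [13], $E_0$ is bounded and $S=G_0AG_0^*$ is strongly positive. From now on prices and imbalances are measured in the scalar product $\langle p,Sq\rangle$, which we write simply as $\langle p,q\rangle$. This is the product $\langle\cdot,\cdot\rangle_0$ of [13]. The norm of $X$ is unchanged. Define

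$$\Gamma=S^{-1}G,\quad \Gamma_*=E_0D_*,\quad \Delta=\Gamma_*-\Gamma,\quad g(p)=\Gamma(\bar x(p)),\quad R(p)=\Gamma_*(\bar x(p)).$$

Then $L(x,p)=Q(x)+\langle p,\Gamma(x)\rangle$, $g(p^o)=0$ and $V_*(p)=p+\varepsilon R(p)$. Equation (2) reads $R(p)=0$. We call $R(p)$ the imbalance and $\Delta$ the error.

For an affine model $E_0D=\Gamma$, so $\Delta=E_0(D_*-D)$. For a nonlinear model $\Delta$ also contains the term $E_0D-\Gamma$, which vanishes at $x^o$ together with its derivative.

## 4. Assumptions

Let $\Omega=\{p:\|p-p^o\|\le r\}$. The sequence (3) may start at any $p^1\in\Omega$.

**B1)** There are $K\subset CU$ and $\vartheta>0$ such that for $p\in\Omega$ the point $\bar x(p)$ exists, belongs to $K$, and

$$L(x,p)\ge L(\bar x(p),p)+\tfrac{\vartheta}{2}\|x-\bar x(p)\|^2\qquad (x\in K).$$

**B2)** $\Gamma$ is Lipschitz on $K$ with a constant $\gamma>0$.

**B3)** $V_*(\Omega)\subset\Omega$.

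In the setting of [13] one takes for $K$ the intersection of $CU$ with a convex neighbourhood of $x^o$ on which (1) is uniformly convex and $G$ is Lipschitz. We use no counterpart of the assumptions A7–A9 of that paper, and no second derivatives.

Fix $\theta,\lambda\ge0$, not both zero, and put

$$z(p)=\theta g(p)-\lambda(p-p^o),\qquad \Lambda=\theta\gamma^2/\vartheta+\lambda, \tag{4}$$

$$\phi(p)=\theta L(\bar x(p),p)-\tfrac\lambda2\|p-p^o\|^2,\qquad \mathcal E(p,q)=\phi(q)+\langle z(q),p-q\rangle-\phi(p).$$

The basic choice is $\theta=1$, $\lambda=0$, that is, $z=g$. For this choice the next lemma states the familiar smoothness of the dual function. Other choices are needed only in Theorem 3.

**LEMMA 1.** Let B1 and B2 hold, let $p,q\in\Omega$, and put $d=\|\bar x(p)-\bar x(q)\|$. Then

$$\vartheta d^2\le\langle g(p)-g(q),q-p\rangle,\qquad d\le\gamma\|p-q\|/\vartheta, \tag{5}$$

$$\mathcal E(p,q)+\mathcal E(q,p)=\langle z(p)-z(q),q-p\rangle, \tag{6}$$

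$$\max\Big\{\frac{\|z(p)-z(q)\|^2}{2\Lambda},\ \frac{\Lambda\vartheta^2d^2}{2\gamma^2}\Big\}\le\mathcal E(p,q)\le\frac\Lambda2\|p-q\|^2. \tag{7}$$

Proof. Let $I(p,q)=L(\bar x(q),p)-L(\bar x(p),p)$, so that $\mathcal E=\theta I+\frac\lambda2\|p-q\|^2$. By B1, $I\ge\vartheta d^2/2$. Moreover

$$I(p,q)+I(q,p)=\langle g(p)-g(q),q-p\rangle\le\gamma d\|p-q\|.$$

This gives (5) and (6). It also gives

$$I(p,q)\le\gamma d\|p-q\|-\vartheta d^2/2\le\gamma^2\|p-q\|^2/(2\vartheta),$$

which is the upper bound in (7). Finally, $2\mathcal E\ge\theta\vartheta d^2+\lambda\|p-q\|^2$. The first lower bound follows from $\|z(p)-z(q)\|\le\theta\gamma d+\lambda\|p-q\|$ and the Cauchy–Schwarz inequality. The second follows from (5). ∎

Assumption B3 can be secured by limiting the size of the error, with no restriction on its Lipschitz constant. For this we use the following property of the model.

**B4)** There are $\sigma>0$ and $r_0\in(0,r]$ such that $\langle g(p),p-p^o\rangle\le-\sigma\|p-p^o\|$ whenever $r_0\le\|p-p^o\|\le r$.

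**LEMMA 2.**

1° Let B1, B2, B4 hold and let $\|\Delta\|\le a$ on $K$. If $\varepsilon\gamma^2\le\vartheta$, $a\le\sigma/2$ and $r_0+\varepsilon a\le r$, then B3 holds.

2° Let $f$ be continuous and affine, $CU$ closed and convex, and $Q$ continuous and strongly convex. Let $G$ vanish at an interior point of $CU$ (a Slater point). Then B1, B2, B4 hold with $K=CU$ for all large $r$, with constants independent of $r$.

Proof. 1° Let $t=\|p-p^o\|$ and $s=\langle g(p),p^o-p\rangle$. By (5) and B2, $s\ge\varepsilon\|g(p)\|^2$. Hence $\|p+\varepsilon g(p)-p^o\|^2\le t^2-\varepsilon s$. If $t<r_0$, then $\|V_*(p)-p^o\|\le r_0+\varepsilon a$. If $t\ge r_0$, then

$$\|V_*(p)-p^o\|\le\sqrt{t^2-\varepsilon\sigma t}+\varepsilon a\le t-\varepsilon\sigma/2+\varepsilon a\le t.$$

2° Only B4 needs proof. Take a ball $B\subset CU$ around the Slater point on which $L(\cdot,p^o)\le L(x^o,p^o)+C_0$, with $C_0>0$. Since $S$ is invertible, the affine map $\Gamma$ is onto and hence open. Thus $\Gamma(B)$ contains a closed ball of some radius $2\sigma$ around zero. Let $p=p^o+tn$ with $\|n\|=1$, and choose $x\in B$ with $\Gamma(x)=-2\sigma n$. Then

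$$L(x^o,p^o)+t\langle n,g(p)\rangle\le L(\bar x(p),p)\le L(x,p)\le L(x^o,p^o)+C_0-2\sigma t.$$

So B4 holds with $r_0=C_0/\sigma$. ∎

## 5. Convergence analysis

We begin with an inequality which involves the model only. For sequences of length $m$ introduce the weights $w_j=j^2/\Sigma$, where $\Sigma=\sum_{j=1}^m j^2\ge m^3/3$, and $w_0=0$. Put

$$\operatorname{av}(s)=\sum_j w_js_j,\qquad \operatorname{cov}(s,t)=\sum_jw_j\langle s_j-\operatorname{av}(s),t_j\rangle=\tfrac12\sum_{i,j}w_iw_j\langle s_i-s_j,t_i-t_j\rangle, \tag{8}$$

and $\operatorname{var}(s)=\operatorname{cov}(s,s)$.

**THEOREM 1.** Let B1 and B2 hold and let $p_1,\dots,p_{m+1}\in\Omega$ be arbitrary. Put

$$R_j=(p_{j+1}-p_j)/\varepsilon,\qquad z_j=z(p_j),\qquad J=\sum_{j=1}^m w_j\|R_j\|^2,\qquad b=r/(\varepsilon m).$$

Then

$$\|\operatorname{av}(R)\|\le6b,\qquad 2\operatorname{cov}(z,R)\le\varepsilon\Lambda J+8b\sqrt{3\operatorname{var}(z)}. \tag{9}$$

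Proof. For every sequence $s$,

$$\sum_{j=1}^m w_j(s_{j+1}-s_j)=\sum_{j=1}^m(w_j-w_{j-1})(s_{m+1}-s_j).$$

Taking $s_j=p_j$ gives $\varepsilon\|\operatorname{av}(R)\|\le2rw_m\le6r/m$.

Now take $s_j=\phi(p_j)-\langle\operatorname{av}(z),p_j\rangle$. The upper bound in (7) gives

$$s_{j+1}-s_j\ge\varepsilon\langle z_j-\operatorname{av}(z),R_j\rangle-\tfrac12\Lambda\varepsilon^2\|R_j\|^2.$$

The inequality $\mathcal E(p_{m+1},p_j)\ge0$ gives $s_{m+1}-s_j\le2r\|z_j-\operatorname{av}(z)\|$. Since $0\le w_j-w_{j-1}\le2\sqrt{w_j/\Sigma}$, the Cauchy–Schwarz inequality yields

$$\varepsilon\operatorname{cov}(z,R)-\tfrac12\Lambda\varepsilon^2J\le4r\sqrt{m\operatorname{var}(z)/\Sigma}\le\frac{4r}{m}\sqrt{3\operatorname{var}(z)}.\qquad∎$$

We now bring in the real system.

**THEOREM 2.** Let B1–B3 hold and let $\Delta$ be Lipschitz on $K$ with an arbitrary constant $\ell\ge0$. The sequence (3) has the following properties.

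1° If $\varepsilon\gamma^2<\vartheta$, then among any $m$ consecutive iterates there is one with

$$\|R(p^j)\|\le\frac{r}{\sqrt{1-\varepsilon\gamma^2/\vartheta}}\Big(\frac{\ell^2}{2\vartheta}+\frac{10}{\varepsilon m}\Big). \tag{10}$$

2° If $\varepsilon\gamma^2\le\vartheta/2$, then for every $k\ge1$

$$\|R(p^k)\|\le50\,r\Big(\frac{\ell^2}{2\vartheta}+\frac1{\varepsilon k}\Big). \tag{11}$$

3° For every $p\in\Omega$ and every $x\in K$ with $D_*(x)=0$,

$$Q(\bar x(p))-Q(x)\le\|p\|\,\|R(p)\|+\frac{\ell^2\|p\|^2}{2\vartheta}. \tag{12}$$

This last estimate does not require B3.

Proof. Put $\nu=\ell^2/(2\vartheta)$.

1° Apply Theorem 1, with $z=g$, to the given $m$ iterates and their successor. Then $R_j=R(p_j)$ and $R_j-g_j=\Delta(\bar x(p_j))$. By (5),

$$\|(R_i-g_i)-(R_j-g_j)\|^2\le2\nu\langle g_i-g_j,p_j-p_i\rangle.$$

Put $Y=\sqrt{\operatorname{var}(g)}$. From (8) and $\operatorname{var}(p)\le r^2$ we obtain

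$$\operatorname{var}(R-g)\le-2\nu\operatorname{cov}(g,p)\le2\nu rY.$$

We also have the identity

$$J=\|\operatorname{av}(R)\|^2+\operatorname{var}(R-g)+2\operatorname{cov}(g,R)-Y^2.$$

Using (9), we get

$$(1-\varepsilon\Lambda)J\le36b^2+2(\nu r+4\sqrt3\,b)Y-Y^2\le36b^2+(\nu r+4\sqrt3\,b)^2\le(\nu r+10b)^2.$$

Since $\min_j\|R_j\|^2\le J$, this proves (10).

2° By B3, $\|R(p^k)\|\le2r/\varepsilon$. This implies (11) when $\varepsilon\nu\ge1/25$.

Otherwise $\varepsilon\ell^2<0.08\,\vartheta$, and therefore $\varepsilon(\gamma+\ell)^2\le0.98\,\vartheta$. For $p,q\in\Omega$ put $t=\|p-q\|$ and $d=\|\bar x(p)-\bar x(q)\|$. By (5),

$$\begin{aligned}\|V_*(p)-V_*(q)\|^2&\le t^2+2\varepsilon(\ell dt-\vartheta d^2)+\varepsilon^2(\gamma+\ell)^2d^2\\&\le t^2+\varepsilon(2\ell dt-\vartheta d^2)\le(1+2\varepsilon\nu)t^2.\end{aligned} \tag{13}$$

For consecutive iterates this gives $\|R(p^{j+1})\|\le\exp(\varepsilon\nu)\|R(p^j)\|$.

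Let $m=\min\{k,\lceil1/(\varepsilon\nu)\rceil\}$, with $m=k$ if $\nu=0$. Then $\exp(\varepsilon\nu(m-1))<3$ and $1/(\varepsilon m)\le\nu+1/(\varepsilon k)$. Applying 1° to $p^{k-m+1},\dots,p^k$, we obtain

$$\|R(p^k)\|\le3\sqrt2\,r\Big(11\nu+\frac{10}{\varepsilon k}\Big).$$

Since $33\sqrt2<50$, (11) follows.

3° Let $y=\bar x(p)$ and $d=\|x-y\|$. We have $\Gamma(x)-\Gamma(y)=\Delta(y)-\Delta(x)-R(p)$. Hence B1 gives

$$Q(y)-Q(x)\le\|p\|\big(\|R(p)\|+\ell d\big)-\vartheta d^2/2.$$

Maximization over $d$ gives (12). ∎

The step in Theorem 2 does not depend on $\ell$. The term $\ell^2$ cannot be omitted (sec. 7). It does disappear when the error is small relative to the response of the model, as we show next.

**THEOREM 3.** Let B1–B3 hold. Suppose that for some $z$ of the form (4) and some $\rho\in[0,1)$

(i) $\|(R-z)(p)-(R-z)(q)\|\le\rho\|z(p)-z(q)\|$ for all $p,q\in\Omega$,

(ii) $\varepsilon\Lambda(1+\rho)<2$.

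Put $\varkappa=|1-\varepsilon\Lambda|+\varepsilon\Lambda\rho<1$. Then:

1° Equation (2) has a solution $\tilde p\in\Omega$. All its solutions in $\Omega$ give the same point $\tilde x=\bar x(\tilde p)$.

2° $\sum_k\|R(p^k)\|^2<\infty$, and for $k\ge1$

$$\|\bar x(p^{k+1})-\tilde x\|\le\frac{4\gamma r}{\vartheta\sqrt{(1-\varkappa^2)k}}.$$

3° Suppose in addition that for some $\mu\in(0,\Lambda]$

$$2\mu\,\mathcal E(p,\tilde p)\le\|z(p)-z(\tilde p)\|^2\qquad(p\in\Omega). \tag{14}$$

Then $\mathcal E(p^{k+1},\tilde p)\le q_0^2\,\mathcal E(p^k,\tilde p)$ with $q_0^2=1-(1-\varkappa^2)\mu/\Lambda$, and the prices converge to a solution at the rate $O(q_0^k)$.

Proof. By (i),

$$(1-\rho)\|z(p)-z(q)\|\le\|R(p)-R(q)\|\le(1+\rho)\|z(p)-z(q)\|. \tag{15}$$

1° Apply Theorem 1 to $p^1,\dots,p^{m+1}$. By (i), (8) and (15),

$$2\operatorname{cov}(z,R)\ge\operatorname{var}(R)+(1-\rho^2)\operatorname{var}(z)\ge\frac2{1+\rho}\operatorname{var}(R).$$

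By (7), $\operatorname{var}(z)\le\Lambda^2r^2$. Since $J\le\operatorname{var}(R)+36b^2$, inequality (9) gives

$$\Big(\frac2{1+\rho}-\varepsilon\Lambda\Big)\operatorname{var}(R)\le36\varepsilon\Lambda b^2+8\sqrt3\,\Lambda rb.$$

Hence $J\to0$ as $m\to\infty$. So there are points $q_n\in\Omega$ with $R(q_n)\to0$, and we may assume that they converge weakly to some $\tilde p\in\Omega$. By (15), $z(q_n)$ is a Cauchy sequence. Therefore, by (6) and (7),

$$\|z(q_n)-z(\tilde p)\|^2\le\Lambda\langle z(q_n)-z(\tilde p),\tilde p-q_n\rangle\to0.$$

Now (15) gives $R(\tilde p)=0$. Two solutions have the same value of $z$ by (15), and hence the same value of $\bar x$ by (6) and (7).

2° Once $\tilde p$ is known to exist, we can use the usual estimate for a gradient method with relative error (cf. [11], [14]). Put $\mathcal E_k=\mathcal E(p^k,\tilde p)$, $y_k=z(p^k)-z(\tilde p)$ and $R_k=R(p^k)$. By (i), $\|R_k-y_k\|\le\rho\|y_k\|$, so $\|y_k-\varepsilon\Lambda R_k\|\le\varkappa\|y_k\|$. Consequently

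$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&=-\varepsilon\langle y_k,R_k\rangle+\mathcal E(p^{k+1},p^k)\\&\le\frac{\|y_k-\varepsilon\Lambda R_k\|^2-\|y_k\|^2}{2\Lambda}\le-\frac{1-\varkappa^2}{2\Lambda}\|y_k\|^2.\end{aligned} \tag{16}$$

Together with (15) this proves summability. By (6), $\mathcal E_k\le2r\|y_k\|$. As long as $\mathcal E_{k+1}>0$, (16) therefore gives

$$\frac1{\mathcal E_{k+1}}\ge\frac1{\mathcal E_k}+\frac{1-\varkappa^2}{8\Lambda r^2}.$$

Thus $\mathcal E_{k+1}\le8\Lambda r^2/((1-\varkappa^2)k)$, and (7) gives the stated estimate.

3° Insert (14) into (16). By (7) and (15), $\|p^{k+1}-p^k\|=\varepsilon\|R_k\|=O(q_0^k)$. The limit solves (2) because $R$ is continuous. ∎

Let us compare Theorem 3 with [13] in three situations.

(a) Under the hypotheses of [13, Theorem 2], the proof given there shows that $V_*$ maps a ball around $p^o$ into itself and is a contraction on it. Take $\theta=0$ and $\lambda=1/\varepsilon$. Then $R-z=(V_*-p^o)/\varepsilon$, so (i) holds with $\rho$ equal to the contraction constant. Condition (ii) holds, and (14) holds with $\mu=\Lambda$. We recover the existence of the solution and the same quotient $q_0=\rho$.

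(b) Let $z=g$ and $\langle g(p)-g(q),q-p\rangle\ge\mu\|p-q\|^2$ on $\Omega$. For an affine model the assumptions of [13] give this with $\mu=\delta^2/(M_AM_w)$ and $\Lambda=1/(\vartheta m_A)$, in the notation used there. Then $\mathcal E(\tilde p,p)\ge\frac\mu2\|p-\tilde p\|^2$, and (14) follows from (6). By (5),

$$\|g(p)-g(q)\|\ge\sqrt{\vartheta\mu}\,\|\bar x(p)-\bar x(q)\|,$$

so (i) holds whenever $\ell<\sqrt{\vartheta\mu}$.

The condition of [13] requires the Lipschitz constant of $\Delta\circ\bar x$ to be less than $\mu$. If that constant is estimated by $\ell\gamma/\vartheta$, the admissible $\ell$ is smaller by the factor $\sqrt{\mu/\Lambda}$. Also, for $\varepsilon=1/\Lambda$ we have $q_0^2=1-(1-\rho^2)\mu/\Lambda$, while the squared quotient in [13] is at least $1-(\mu/\Lambda)^2$.

(c) Let $X$ be finite-dimensional, $f$ affine, $Q$ a strictly convex quadratic, and $K=CU$ a polyhedron with arbitrarily dependent constraints. Robinson [12] proved that a multifunction whose graph is a finite union of convex polyhedra is locally upper Lipschitz at every point, with one common constant.

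Apply this to $s\mapsto\arg\min\{Q(x):x\in CU,\ \Gamma(x)=s\}$. This map is single-valued on a convex set, so it is Lipschitz with some constant $\chi$. Its value at $g(p)$ is $\bar x(p)$. Hence (i) holds for $z=g$ if $\rho=\ell\chi<1$.

Apply the same result to $g^{-1}$. As $\Omega$ is compact, there is $C_1$ such that every $p\in\Omega$ lies within $C_1\|g(p)-g(\tilde p)\|$ of some $p'$ with $g(p')=g(\tilde p)$. Here Lemma 1 is valid for all prices, and

$$\mathcal E(p,\tilde p)=\mathcal E(p,p')\le C_1\|g(p)-g(\tilde p)\|^2.$$

Thus B3, (ii) and $\ell\chi<1$ give linear convergence even when the coordinating prices are not unique.

## 6. Two supplementary procedures

The imbalance left by Theorem 2 can be removed if the local units are allowed to average their solutions. The procedure below is a conditional gradient method. For exactly known linear equations its linear rate under a Slater condition is known [1]. Here it is driven by measurements, and we also estimate its cost.

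**THEOREM 4.** Let B1, B2, B4 hold. Let $f$ be affine, $K$ closed and convex, and $Q$ convex and continuous on $K$. Let $\Delta$ be bounded by $a$ and $\ell$-Lipschitz on $K$. Put

$$d=2\gamma r/\vartheta,\qquad \Theta=(\gamma+\ell)d,\qquad P=\|p^o\|+r,\qquad\beta=\sigma-a-\ell d,$$

and assume $\beta>0$. Start from $x_1=\bar x(p)$ with $p\in\Omega$. As long as $e_j=\|\Gamma_*(x_j)\|>0$, define

$$n_j=\Gamma_*(x_j)/e_j,\qquad y_j=\bar x(p^o+rn_j),\qquad x_{j+1}=x_j+\frac{\beta e_j}{\Theta^2}(y_j-x_j).$$

If $e_j=0$, put $x_{j+1}=x_j$. Then:

1° $e_{j+1}^2\le(1-\beta^2/\Theta^2)e_j^2$, and $x_j$ converges geometrically to a point $\hat x\in K$ with $D_*(\hat x)=0$.

2° For every $x\in K$ with $D_*(x)=0$,

$$Q(\hat x)-Q(x)\le P\Big(1+\frac{2\gamma d}{\beta}\Big)\|R(p)\|+\frac{\ell^2P^2}{2\vartheta}.$$

Proof. Put $t_j=\beta e_j/\Theta^2$. Suppose that $x_j$ lies in the convex hull of $\bar x(\Omega)$, whose diameter is at most $d$ by (5). By B4,

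$$e_j-a+\sigma\le\langle n_j,\Gamma(x_j)-\Gamma(y_j)\rangle\le\gamma d.$$

Hence $e_j+\beta\le\Theta$ and $t_j\le1$, so $x_{j+1}$ lies in the same hull. Since $\Gamma$ is affine, the vector $h=\Gamma_*(x_{j+1})-\Gamma_*(x_j)$ satisfies $\langle n_j,h\rangle\le-t_j\beta$ and $\|h\|\le t_j\Theta$. Therefore

$$e_{j+1}^2\le e_j^2-2e_jt_j\beta+t_j^2\Theta^2=(1-\beta^2/\Theta^2)e_j^2.$$

As $\|x_{j+1}-x_j\|\le t_jd$, this proves 1°. It also gives $\sum_j t_j\le2e_1/\beta$.

By convexity of $Q$ and minimality of $y_j$,

$$Q(x_{j+1})-Q(x_j)\le t_j\big(Q(y_j)-Q(x_j)\big)\le t_j\langle p^o+rn_j,\Gamma(x_j)-\Gamma(y_j)\rangle\le t_jP\gamma d.$$

Summation and (12) give 2°. ∎

In particular, consider a model as in Lemma 2, 2°, with $a$ and $\ell>0$ sufficiently small and $\varepsilon=\vartheta/(2\gamma^2)$. Perform $O(\ell^{-2})$ steps of (3) and then apply Theorem 4. The limit is exactly feasible for the real system, and its cost is within $O(\ell^2)$ of the real optimum.

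Far fewer measurements suffice if the coordinator solves a shifted model problem between them. This is the constraint adaptation scheme (cf. [3]).

**THEOREM 5.** Let B1, B2, B4 hold. Let $\Delta$ be bounded by $a<\sigma$ and $\ell$-Lipschitz on $K$, with $\ell>0$. Put $\eta=2r\ell^2/\vartheta$ and $p^1=p^o$. Then one can choose $p^{k+1}\in\Omega$ with $g(p^{k+1})=g(p^k)-R(p^k)$, and for every such choice

$$\|R(p^{k+1})\|\le\eta\,(a/\eta)^{2^{-k}},\qquad k\ge0. \tag{17}$$

Proof. Let $s=g(p^k)-R(p^k)=-\Delta(\bar x(p^k))$, and take $z=g$ in (4). The continuous concave function $\phi(p)-\langle s,p\rangle$ attains its maximum on $\Omega$. On the boundary, B4 gives $\langle g(p)-s,p^o-p\rangle\ge(\sigma-a)r>0$. So a maximum point is interior and solves $g(p)=s$.

Now $R(p^{k+1})=\Delta(\bar x(p^{k+1}))-\Delta(\bar x(p^k))$. By (5), $\|R(p^{k+1})\|^2\le\eta\|R(p^k)\|$. Since $\|R(p^1)\|\le a$, induction gives (17). ∎

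For $a>2\eta$ the level $2\eta$ is thus reached after $\lceil\log_2\log_2(a/\eta)\rceil$ measurements.

## 7. Some examples

In all examples $M=I$. The symbol $\operatorname{sat}$ denotes projection onto $[-1,1]$.

**Example 1.** Let $C=U$ be the complex plane. Take $f=c$, $Q=\frac12\|x\|^2$, $K=CU=\{u=0\}$ and $A=I/2$. Then $S=E_0=I$, $\vartheta=\gamma=1$, $p^o=0$ and $\bar x(p)=(p,0)$.

For $\varepsilon\le4/5$ choose $\omega$ with $|\omega|^2=1/(1-\varepsilon)$ and $2\operatorname{Re}\omega=\varepsilon|\omega|^2$, and let $f_*=\omega c$. Then $\ell^2=|1-\omega|^2=2$, and $V_*(p)=(1-\varepsilon\omega)p$ is a rotation. If $\|p^1\|=r$, then $\|R(p^k)\|=r/\sqrt{1-\varepsilon}$ for all $k$. So the limit of the bound (10) as $m\to\infty$ is attained exactly.

**Example 2.** Let $H$ be the orthogonal sum of copies $H_0,H_1,\dots$ of an infinite-dimensional Hilbert space. Let $T$ act on $H_n$ as multiplication by $2^{-n}$. Take $U=H$, $c=(v,t)\in H\times\mathbb R$, $f=0$, $A=I$ and

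$$Q=\tfrac12\big(\|v\|^2+(1+t)^2+\|u\|^2\big),\qquad CU=\{\|u-Tv\|\le t\}.$$

Here $S=E_0=I$ and $p^o=0$. The point $v=u=0$, $t=1$ is a Slater point, so Lemma 2 applies. A real system $f_*=u_*(c)$ has the error $\Delta=-u_*$.

**THEOREM 6.** For this model there is $c_0>0$ such that the following holds whenever $0<\ell^2\le a\le1$.

1° There is a real system, with $\Delta$ bounded by $\ell^2$ and $\ell$-Lipschitz, for which $\|R(p)\|\ge c_0\ell^2$ for all $p\in U$.

2° Let $k\ge0$, and let a deterministic rule choose each $p^{j+1}$ from the measurements $R(p^1),\dots,R(p^j)$. There is a real system, with $\Delta$ bounded by $a$ and $\ell$-Lipschitz, for which

$$\|R(p^{k+1})\|\ge c_0\,\ell^2(a/\ell^2)^{2^{-k}}.$$

Proof. At a lower level solution we have $t=\|w\|$, where $w=u-Tv$. The component $v$ minimizes $\frac12\|v\|^2+h(u-Tv)$, where $h(w)=\frac12(1+\|w\|)^2$. Hence $v=T\zeta$ for some $\zeta\in\partial h(w)$. If $w\ne0$, then $\zeta=(1+\|w\|)w/\|w\|$. So for some $\tau\ge0$

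$$v=T\zeta,\qquad u=(T^2+\tau)\zeta,\qquad \|\zeta\|>1\ \text{ if }\ \tau>0. \tag{18}$$

1° By the theorem of Lin and Sternfeld [8], a closed ball of an infinite-dimensional Hilbert space has a Lipschitz self-map whose displacement is bounded away from zero. Take such a map for the ball of radius $1/2$ and compose it with the projection onto that ball. Since the projection is nonexpansive, we obtain a map $\Phi$ with a Lipschitz constant $k_0\ge1$ such that

$$\|\Phi(y)\|\le\tfrac12,\qquad\|y-\Phi(y)\|\ge m_0>0\qquad\text{for all }y.$$

Let $n\ge0$ be the least integer with $k_02^{-n}\le\ell$. Put $u_*(c)=4^{-n}\Phi(2^nv_n)\in H_n$, where the subscript denotes the component in $H_n$. This map is $\ell$-Lipschitz and bounded by $\ell^2$. By (18),

$$R=(T^2+\tau)\zeta-4^{-n}\Phi(\zeta_n).$$

If $\|\zeta_n\|\ge3/5$, the component in $H_n$ gives $\|R\|\ge4^{-n}/10$. If $\|\zeta_n\|<3/5$, the other components give $\|R\|\ge\tau\|\zeta-\zeta_n\|\ge\tau\|\zeta_n\|$, by (18). The component in $H_n$ gives $\|R\|\ge4^{-n}m_0-\tau\|\zeta_n\|$. Adding, we get $\|R\|\ge4^{-n}m_0/2$. Since $2^{-n}\ge\ell/(2k_0)$, assertion 1° follows.

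2° We use a resisting construction in the manner of [10]. It suffices to obtain the Lipschitz constant $4\ell$, because replacing $\ell$ by $\ell/4$ changes the bound by a factor of at most 16.

Put $\eta_j=\ell^2(a/\ell^2)^{2^{-j}}$, so that $\eta_{j+1}=\ell\sqrt{\eta_j}$. If $\eta_k<4\ell^2$, use 1°. Otherwise $\eta_{j+1}/\eta_j=\ell^2/\eta_{j+1}\le1/4$ for $j<k$. For $0\le j\le k$ put $e_j=2^{j-k}\eta_j/8$, so that $e_{j+1}\le e_j/2$. Choose an eigenvalue $s_j$ of $T$ with $\eta_j\le s_j^2<4\eta_j$. For orthonormal vectors $b_0,\dots,b_k$ with $Tb_j=s_jb_j$, define

$$u_*(c)=e_0b_0+\sum_{j=0}^{k-1}e_{j+1}\operatorname{sat}\big(s_j\langle b_j,v\rangle/e_j\big)\,b_{j+1}.$$

This map is bounded by $2e_0\le a$. Its Lipschitz constant is at most $\max_j e_{j+1}s_j/e_j\le4\ell$.

We choose $b_j$ after $p^{j+1}$ has been announced. It is taken orthogonal to $b_0,\dots,b_{j-1}$ and to the $v$-components of $\bar x(p^1),\dots,\bar x(p^{j+1})$. The measurement at $p^{j+1}$ then involves only $b_0,\dots,b_j$, so the construction is consistent.

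Consider (18) at $p^{k+1}$. Put $e=\|R(p^{k+1})\|$, $\xi_j=\langle b_j,\zeta\rangle$, $y_j=s_j^2\xi_j/e_j$ and $y_{-1}=1$. By construction $y_k=0$. The component of $R$ along $b_j$ gives

$$|e_jy_j+\tau\xi_j-e_j\operatorname{sat}(y_{j-1})|\le e. \tag{19}$$

Suppose that $e\le e_k/8$. Since $\xi_j$ and $y_j$ have the same sign, (19) gives $|y_j|\le2$. Hence $|\xi_j|\le2^{j-k}/4$, and the projection of $\zeta$ onto the span of the $b_j$ has norm at most $1/2$.

If $\tau>0$, the remaining part $\zeta'$ of $\zeta$ has norm at least $1/2$, and $e\ge\|(T^2+\tau)\zeta'\|\ge\tau/2$. So in every case $|\tau\xi_j|\le e$. Now (19) yields $|y_j-1|\le|y_{j-1}-1|+2e/e_j$. Therefore

$$1=|y_k-1|\le2e\sum_{j=0}^k\frac1{e_j}\le\frac{4e}{e_k}\le\frac12,$$

a contradiction. Thus $e>e_k/8=\eta_k/64$. ∎

By 1°, equation (2) may be unsolvable for arbitrarily small errors, even for a fixed model with a Slater point. In particular, the order $\ell^2$ in (11) is optimal. By 2°, for this model and $\ell^2\le a<\min(\sigma,1)$, the bound (17) is optimal among deterministic price rules, up to a factor independent of $a$, $\ell$ and $k$.

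**Example 3.** Let $C$ be infinite-dimensional, $U=\mathbb R$, $f=0$, $CU=X$ and $Q=\frac12\|c\|^2+\frac12(u-1)^2$. Suppose a deterministic method observes $u_*=0$ in finitely many experiments and then selects a control. It cannot exclude

$$u_*(c)=\ell^2\operatorname{sat}(\langle b,c\rangle/\ell),$$

where $b$ is a unit vector orthogonal to all controls tried or selected. For this system the selected control costs at least $1/2$, whereas $c=\ell b/(1+\ell^2)$ costs $1/(2+2\ell^2)$. A loss of order $\ell^2$, as in Theorem 4, is therefore unavoidable for such methods.

## 8. Final conclusions

Under quadratic growth, Lipschitz continuity and invariance of a ball of prices, the interaction balance algorithm needs neither independent constraints nor a small Lipschitz constant of the error. With a step computed from the model it reduces the imbalance to $O(\ell^2)$, and under the relative error condition of Theorem 3 it converges exactly.

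Exact coordination by prices alone is impossible in general. For convex problems with an affine model and a Slater point, averaging of the local solutions restores exact balance for sufficiently small errors, at a cost $O(\ell^2)$. We have not extended this last result to nonlinear models. The lower bounds of Theorem 6 and Example 3 use infinite dimension.
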